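# A Multilevel Inertial Algorithm for Variational Inequalities with Fixed Point Constraints: Nearly Optimal Rates for Every Numerical Range

Claude

*Autonomous unpublished manuscript*

**Abstract** For linear fixed point equations, the best worst-case rate is governed by polynomial approximation on the numerical range. We prove that this remains true for nonlinear nonexpansive mappings $S$ of a real Hilbert space, globally and up to a subpolynomial factor. Suppose that $S$ has a fixed point and that the numerical range of $I-S$ lies in a convex set $\Omega$. Let $N$ be the least degree of a polynomial $Q$ with $Q(0)=1$ and $|zQ(z)|\le\varepsilon$ on $\Omega$. One algorithm, which does not know $\Omega$, reduces the residual to $\varepsilon$ times the initial distance to the fixed point set with $(N+1)\varepsilon^{-o(1)}$ evaluations of $S$, uniformly in $\Omega$. In infinite dimensions, every deterministic method needs $N$ evaluations in the worst case. Combined with a contraction step, the algorithm converges strongly, with the same order of complexity, to the solution of a strongly monotone and Lipschitz continuous variational inequality over the fixed point set.

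**Keywords** Variational inequality problem · Fixed point constraints · Inertial method · Numerical range · Oracle complexity

**Mathematics Subject Classification (2020)** 47J25 · 47H09 · 47A12 · 65K15 · 90C60

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space. Let $S:\mathcal H\to\mathcal H$ be nonexpansive with a nonempty fixed point set $\mathrm{Fix}(S)$, and let $F:\mathcal H\to\mathcal H$ be strongly monotone and Lipschitz continuous. We study the problem $\mathrm{VIF}(F,S)$:
$$\text{find }x^*\in \mathrm{Fix}(S)\text{ with }\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in \mathrm{Fix}(S).$$
The classical method is the hybrid steepest descent of Yamada [26]. Motivated by the accelerated forward-backward method of Beck and Teboulle [4], Anh [1] introduced an inertial contraction algorithm for this problem, proved its strong convergence, and applied it to the minimization of a sum of two convex functions. No rate is given in [1].

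Two extreme cases are well understood. For a general nonexpansive $S$, anchored iterations reach $\|x-Sx\|\le\varepsilon$ in $O(\varepsilon^{-1})$ steps [15, 23], and this order is optimal [21]. For a gradient step of a convex function, about $\varepsilon^{-1/2}$ steps suffice [20]. In convex minimization, the accelerated rate for function values is also compatible with strong convergence to a selected solution [24]. We ask which property of $S$ determines how much inertia can gain, and whether a method can obtain that gain from values of $S$ alone.

For affine mappings the answer is classical [11]. For a compact set $\Omega\subset\mathbb C$, put
$$N(\Omega,\varepsilon)=\min\Big\{\deg Q:\ Q\text{ a polynomial},\ Q(0)=1,\ \max_{z\in\Omega}|zQ(z)|\le\varepsilon\Big\}.\tag{1.1}$$
If the linear part of $I-S$ has its numerical range in $\Omega$, then $N(\Omega,\varepsilon)$ steps of a Krylov method give relative residual at most $(1+\sqrt2)\varepsilon$, by [10].

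For nonlinear problems, Azizian et al. [2] derived lower bounds from the shape of the Jacobian spectrum and proved local acceleration for ellipses. Bollapragada et al. [5] analyzed extrapolation methods through the numerical range of a linear model at the solution. Global intermediate rates are known when the method is given more structure, such as a splitting into a gradient and a remainder [8, 9] or a saddle function [25]. We know of no global counterpart of the linear theory for general $\Omega$.

This paper supplies one. We associate with each Lipschitz mapping $G$ a compact convex set $W(G)\subset\mathbb C$. For smooth $G$, it is the closed convex hull of the numerical ranges of the derivatives $G'(x)$. Let $\Omega\subset\{|z-1|\le1\}$ be nonempty, compact, convex and symmetric about the real axis. Let $T(\Omega,\varepsilon)$ be the least number of evaluations of $S$ with which a deterministic method guarantees
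$$\|x-Sx\|\le\varepsilon\operatorname{dist}(x^0,\mathrm{Fix}(S))$$
for all nonexpansive $S$ that have a fixed point and satisfy $W(I-S)\subset\Omega$. For infinite-dimensional $\mathcal H$ and $0<\varepsilon\le1/2$, we prove
$$N(\Omega,\varepsilon)\ \le\ T(\Omega,\varepsilon)\ \le\ \big(N(\Omega,\varepsilon)+1\big)\,E(\varepsilon),\tag{1.2}$$
where
$$E(\varepsilon)=\exp\big(C\sqrt{m\ln m}\big)=\varepsilon^{-o(1)},\qquad m=\max\{20,\lceil\log_2(4/\varepsilon)\rceil\}.\tag{1.3}$$
Here and below, $C$ is an absolute constant that may change from line to line, also inside $E(\varepsilon)$.

The upper bound holds in every dimension and from every starting point, and it needs no differentiability. It is attained by one algorithm that is not told $\Omega$. It extends to $\mathrm{VIF}(F,S)$ with strong convergence, and to problems with a proximal term. We count evaluations only and do not optimize constants. We do not know whether $E(\varepsilon)$ can be replaced by a constant.

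The algorithm computes resolvents with increasing step sizes, each from the preceding one. At each level $\Omega$ is replaced by a sector, and an inertial step of fractional order exploits the angle of that sector. The product of the costs of the levels then matches an estimate for the growth of polynomials off $\Omega$.

Several tools are borrowed. Our stability analysis uses multipliers in the sense of Zames and Falb [27], exponential weights as in [14], and the continuation argument of Megretski and Rantzer [18]. Since no potential is available, we obtain the multiplier from an elliptic extension, in the spirit of [7, 13]. The inertial weights are damped fractional quadrature weights [17], and the stopping test is a relative error criterion as in [22]. Acceleration through inexact proximal steps appears in [16], and a recursion with subpolynomial overhead was used for quadratic saddle problems in [25]. The polynomial estimate is a form of Carleman's method [12], and the lower bound follows Nemirovsky [19].

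Section 2 defines the numerical range and proves the auxiliary lemmas. Section 3 presents the algorithm and its analysis. Section 4 proves the lower bound. Section 5 treats convex and nearly potential problems.

## 2 Preliminaries

Let $\mathcal H_{\mathbb C}$ be the complexification of $\mathcal H$, with inner product linear in the first argument. For a Lipschitz mapping $G:\mathcal H\to\mathcal H$, $x\in\mathcal H$ and $0\ne v\in\mathcal H_{\mathbb C}$, put
$$\nu_G(x,v)=\frac1{\pi\|v\|^2}\int_0^{2\pi}\big\langle G(x+\operatorname{Re}(e^{it}v)),\,e^{it}v\big\rangle\,dt .$$
This is a vector version of the describing function of control theory. The *numerical range* $W(G)$ is the closed convex hull of all these numbers. It is symmetric about the real axis, and $W(aG+bI+y)=aW(G)+b$ for $a,b\in\mathbb R$ and $y\in\mathcal H$. We write $\operatorname{Lip}(G)$ for the least Lipschitz constant of $G$.

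**Lemma 2.1** *Let $G$ be Lipschitz continuous.*

(a) *If $G$ is $C^1$, then $W(G)$ is the closed convex hull of the numbers $\langle G'(x)v,v\rangle$ with $x\in\mathcal H$, $v\in\mathcal H_{\mathbb C}$ and $\|v\|=1$.*

(b) $\max_{W(G)}|z|\le\operatorname{Lip}(G)\le2\max_{W(G)}|z|$.

(c) *$G$ is monotone if and only if $\operatorname{Re}z\ge0$ on $W(G)$. If $G$ is the gradient of a convex function, then $W(G)\subset[0,\infty)$.*

*Proof* By Green's formula, $\nu_G(x,v)$ is the mean of $\langle G'(x+\operatorname{Re}(\zeta v))v,v\rangle/\|v\|^2$ over the disc $|\zeta|\le1$. This gives one inclusion in (a), and shrinking $v$ gives the other.

For a finite-dimensional subspace $V$, convolve $Pr_V\circ G|_V$ with mollifiers on $V$, where $Pr_V$ is the orthogonal projection. The resulting smooth mappings $G_n:V\to V$ converge uniformly to $Pr_V\circ G|_V$ and satisfy $W(G_n)\subset W(G)$. They inherit from $G$ its Lipschitz bound, monotonicity, and the property of being a convex gradient. Moreover, $\nu_{G_n}(x,v)\to\nu_G(x,v)$ for $x\in V$ and $v\in V_{\mathbb C}$. Since $V$ can contain any given finite set, (b) and (c) follow from (a) and the corresponding facts for matrices. □

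Call $\Omega\subset\{\operatorname{Re}z\ge0\}$ *admissible* if it is nonempty, compact, convex and symmetric about the real axis. Put
$$\mu_\Omega=\min_\Omega\operatorname{Re}z,\qquad\Omega_0=\Omega-\mu_\Omega,\qquad d=\max_{\Omega_0}|z|.$$
Then $0\in\Omega_0$. Define
$$\alpha(\rho)=\max\{|\arg z|:z\in\Omega_0,\ |z|\ge\rho\}\quad(0<\rho\le d),\qquad\alpha(\rho)=0\quad(\rho>d),$$
and
$$\chi(\rho)=\frac{\pi}{2(\pi-\alpha(\rho))},\qquad\Gamma(\Omega,\varepsilon)=\exp\int_{\mu_\Omega+\varepsilon}^{\max\{d,\,\mu_\Omega+\varepsilon\}}\chi(\rho)\,\frac{d\rho}\rho.\tag{2.1}$$
The function $\chi$ is nonincreasing, with values in $[1/2,1]$.

**Lemma 2.2** *For every admissible $\Omega$ and $\varepsilon>0$, we have $\Gamma(\Omega,\varepsilon)\le36\,(N(\Omega,\varepsilon)+1)$.*

*Proof* Put $\rho_*=\mu_\Omega+\varepsilon$. If $d\le6\rho_*$, then $\Gamma\le6$, so assume $d>6\rho_*$. Let $Q$ attain (1.1), and put $n=N(\Omega,\varepsilon)+1$ and $P(z)=zQ(z)$. The function
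$$u(z)=\tfrac1n\ln^+\big(|P(z+\mu_\Omega)|/\varepsilon\big)$$
is continuous and subharmonic, and it vanishes on $\Omega_0$.

Since $P'(0)=1$, Cauchy's estimate gives $\max_{|z|=3\varepsilon}|P|\ge3\varepsilon$. Hence $u(z_0)\ge1/n$ for some $|z_0|\le3\rho_*$. The set $\Omega_0$ contains a segment of length $d$ starting at $0$. Bernstein's bound for the growth of a polynomial off a segment therefore gives $u\le\ln(3+\sqrt{10})<2$ on $|z|\le d$.

Let $I(\rho)$ be the root mean square of $u$ on $|z|=\rho$. For $\rho\le d$, the radii of length $\rho$ with arguments $\pm\alpha(\rho)$ lie in $\Omega_0$. They cut the disc $|z|<\rho$ into one or two sectors, each of opening $\vartheta\le2(\pi-\alpha(\rho))$. In such a sector, $u$ is dominated by the harmonic function with the same boundary values. That function has the form $\sum_{l\ge1}c_l(|z|/\rho)^{l\pi/\vartheta}\sin(l\pi t/\vartheta)$, where $t$ is the angle measured from one side. Parseval's identity gives
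$$I(\rho')\le(\rho'/\rho)^{\chi(\rho)}I(\rho),\qquad0<\rho'<\rho\le d.$$
Apply this along finer and finer partitions of $[6\rho_*,d]$ to obtain
$$I(6\rho_*)\le2\exp\Big(-\int_{6\rho_*}^d\chi(\rho)\frac{d\rho}{\rho}\Big)\le\frac{12}\Gamma.$$
Finally, the Poisson inequality yields $1/n\le u(z_0)\le3I(6\rho_*)\le36/\Gamma$. □

In the rest of this section, $A=G+\partial g$, where $G$ is monotone and Lipschitz continuous and $g$ is proper, lower semicontinuous and convex. Then $A$ is maximal monotone. For $r>0$, both $R_r=(I+A/r)^{-1}$ and $I-R_r$ are nonexpansive, and $v\in Ax$ if and only if $x=R_r(x+v/r)$; see [3].

We call a pair $(x,v)$ *$(r,\sigma)$-accurate for $u$* if
$$v\in Ax,\qquad\|v+r(x-u)\|\le\sigma r\|x-u\|.\tag{2.2}$$
For $\sigma\le1/2$, the triangle inequality then gives $\|x-u\|\le\|u-R_ru\|/(1-\sigma)$ and
$$\|x-R_ru\|\le\|x+v/r-u\|\le2\sigma\|u-R_ru\|.\tag{2.3}$$

Let $\Sigma_\phi=\{z:|\arg z|\le\phi\}\cup\{0\}$. Given $\delta>0$ and a sequence $x=(x_k)_{k\ge0}$ in $\mathcal H$, write
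$$\|x\|_{[n]}^2=\sum_{k=0}^ne^{2\delta k}\|x_k\|^2\quad(n\le\infty),\qquad\hat x=\sum_{k\ge0}x_kz^k,\quad z=e^{\delta-i\omega}.$$
The next lemma takes the place of the inequalities that a convex potential would provide.

**Lemma 2.3** *Let $0<\phi\le\pi/2$, $\delta>0$ and*
$$M(\omega)=\sqrt{\delta^2+\omega^2\sin^2\phi}+i\omega\cos\phi .$$
*There is a continuous function $c$ on $[-\pi,\pi]$, with $\operatorname{Re}c\ge1$ and $|c|\le4$, such that $\gamma=1/\overline M+c$ has the following property. Suppose that $W(G)\subset\Sigma_\phi$, $\bar v\in A\bar x$, and $\bar v+v_k\in A(\bar x+x_k)$ for all $k\ge0$. If $\|x\|_{[\infty]}$ and $\|v\|_{[\infty]}$ are finite, then*
$$\operatorname{Re}\int_{-\pi}^{\pi}\gamma(\omega)\,|1-z|^2\,\langle\hat x,\hat v\rangle\,d\omega\ge0.\tag{2.4}$$

*Proof* Note that $|M|^2=\delta^2+\omega^2$ and $\operatorname{Re}M>0$. In Steps 1 and 2 we assume that $\mathcal H$ is finite-dimensional, $G$ is smooth, $g=0$ and $\bar x=\bar v=0$.

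*Step 1: continuous time.* Put $G_t(y)=e^{\delta t}G(e^{-\delta t}y)$. Let $\mathsf M$ be the Fourier multiplier on $\mathbb R$ with symbol $M$, where $d/dt$ has symbol $i\omega$. We claim that
$$\int_{\mathbb R}\langle G_t(y(t)),\mathsf My(t)\rangle\,dt\ge0\qquad\text{for all }y\in H^1(\mathbb R;\mathcal H).\tag{2.5}$$
By density, we may take $y$ in the Schwartz class. Put $\tau=\cot\phi$ and
$$\nu(\omega)=\tau\delta+\sqrt{\omega^2+(1+\tau^2)\delta^2}.$$
For $s\ge0$, obtain $Y(\cdot,s)$ by applying the multiplier $e^{-s\nu}$ to $y$. Then $Y$ is real and smooth, decays rapidly with all its derivatives, and satisfies
$$Y_{tt}+Y_{ss}+2\delta\tau Y_s-\delta^2Y=0.$$
Define
$$X=e^{-\delta t}Y,\qquad P=e^{2\delta t}(X_t+\tau X_s),\qquad Q=e^{2\delta t}(X_s-\tau X_t).$$
The equation for $Y$ says exactly that $P_t+Q_s=0$.

By Lemma 2.1(a), the number $\zeta=\langle G'(X)(X_t+iX_s),X_t+iX_s\rangle$ belongs to $\Sigma_\phi$. Hence
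$$\partial_t\langle G(X),P\rangle+\partial_s\langle G(X),Q\rangle=e^{2\delta t}(\operatorname{Re}\zeta-\tau\operatorname{Im}\zeta)\ge0.$$
Integrate over the half-plane $s>0$. There are no terms at infinity, because $\|G(X)\|\le\operatorname{Lip}(G)e^{-\delta t}\|Y\|$. We obtain
$$0\le-\int_{\mathbb R}\langle G(X),Q\rangle\big|_{s=0}\,dt=\int_{\mathbb R}\big\langle G_t(y),\,-Y_s+\tau(Y_t-\delta Y)\big\rangle\big|_{s=0}\,dt.$$
The operator acting on $y$ in the second factor has symbol $\nu-\tau\delta+i\tau\omega=M/\sin\phi$. This proves (2.5).

*Step 2: discrete time.* For $\xi\in L^2(\mathbb R;\mathcal H)$, let $y=(I+\mathsf M)^{-1}\xi\in H^1$. Since $\xi-y=\mathsf My$ and $G_t$ is monotone, (2.5) gives
$$\int_{\mathbb R}\langle G_t(\xi),\mathsf M(I+\mathsf M)^{-1}\xi\rangle\,dt\ge0.$$
For finitely supported $x$, take $\xi(t)=e^{\delta t}x_k$ on $[k,k+1)$ and $\xi=0$ for $t<0$. The Fourier transforms of $\xi$ and $G_t(\xi)$ are $\hat x$ and $\hat v$, each multiplied by $(z-1)/(\delta-i\omega)$. Plancherel's theorem and periodicity give (2.4) with $\gamma$ replaced by
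$$\gamma_0(\omega)=\sum_{l\in\mathbb Z}\frac1{\overline{M_l}\,(1+M_l)},\qquad M_l=M(\omega+2\pi l).$$
The term $l=0$ differs from $1/\overline M$ by at most $1$. The other terms have total modulus at most $\sum_{l\ne0}(\omega+2\pi l)^{-2}\le1/4$.

Inequality (2.4) also holds with $\gamma$ replaced by $1$. It then reads $\sum_ke^{2\delta k}\langle x_k-x_{k-1},v_k-v_{k-1}\rangle\ge0$, where $x_{-1}=v_{-1}=0$. Thus $\gamma=\gamma_0+9/4$ has the required properties.

*Step 3: the general case.* Replacing $(x_k,v_k)$ by $(0,0)$ for large $k$ preserves the hypotheses. By continuity, it therefore suffices to treat finitely supported sequences. Since (2.4) is additive in $v$, we may treat $G$ and $\partial g$ separately.

For $G$, translate so that $\bar x=0$ and $G(0)=0$. Apply Step 2 to $G_n-G_n(0)$, with $G_n$ as in the proof of Lemma 2.1 and $V=\operatorname{span}\{x_k\}$, and let $n\to\infty$.

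For $\partial g$, the Yosida approximation with parameter $t>0$ is a Lipschitz convex gradient, and it maps $x+tv$ to $v$ whenever $v\in\partial g(x)$. By Lemma 2.1(c) and the case just proved, (2.4) holds for the sequences $x_k+tv_k$ and $v_k$. Let $t\to0$. □

**Lemma 2.4** *Let $m\ge20$, $0\le a\le1-1/m$ and $0<\delta\le1$. Put*
$$p=1+a-\frac1m,\qquad h=\frac1{1200m^2},\qquad\kappa_n=h\binom{n+p-1}{n}e^{-2\delta n}\quad(n\ge1).\tag{2.6}$$
*Suppose that $W(G)\subset\Sigma_\phi$ with $\phi=(1-a)\pi/2$, and let $B=I-(I+A)^{-1}$. For any $\bar y\in\mathcal H$ and any sequence $(\eta_k)$, define*
$$f_k=\eta_k+\sum_{i<k}\kappa_{k-i}\big(B(\bar y+\eta_i)-B\bar y\big).$$
*Then $\|\eta\|_{[n]}\le2\delta^{-4}\|f\|_{[n]}$ for every $n$.*

*Proof* Put $w=1-e^{-2\delta}z=1-e^{-\delta-i\omega}$ and $\kappa_0=0$. Then $\hat\kappa=h(w^{-p}-1)$, and
$$\sum_n\kappa_ne^{\delta n}\le h(1-e^{-\delta})^{-p}\le4h\delta^{-2}.\tag{2.7}$$
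This number bounds convolution with $\kappa$ in each $\|\cdot\|_{[n]}$.

*Step 1: a frequency estimate.* Let $0\le\omega\le\pi$ and $\vartheta=\arctan(\omega/\delta)$. We have $0\le\arg w\le\vartheta$, because $\tan\arg w=\sin\omega/(e^\delta-\cos\omega)$. Also $\sin\arg M=\sin(a\pi/2)\sin\vartheta$. Since $\sin(a\vartheta)/\sin\vartheta$ is nondecreasing on $(0,\pi/2]$, it follows that $a\vartheta\le\arg M\le a\pi/2$. Consequently,
$$|\arg M-p\arg w|\le(1-1/m)\pi/2.$$
The same holds for negative $\omega$, by conjugation. With $\gamma$ from Lemma 2.3, we get
$$\operatorname{Re}(\gamma w^{-p})\ge|w|^{-p}\Big(\frac1{m|M|}-4\Big).$$
Moreover, $|w|^2\ge e^{-\delta}(\delta^2+4\omega^2/\pi^2)\ge|M|^2/9$. If the right side above is negative, then $|w|\ge1/(12m)$. Hence $\operatorname{Re}(\gamma w^{-p})\ge-576m^2$ in all cases. Since $\operatorname{Re}\gamma\ge1$,
$$\operatorname{Re}\big(\gamma(1+s\hat\kappa)\big)\ge1-sh-576m^2sh\ge\tfrac12\qquad(0\le s\le1).\tag{2.8}$$

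*Step 2: an a priori bound.* Put $v_k=B(\bar y+\eta_k)-B\bar y$, so that $\|v_k\|\le\|\eta_k\|$. Define $\Phi_s\eta=\eta+s\,\kappa*v$. Suppose that $\|\eta\|_{[\infty]}<\infty$, and let $\varphi=\Phi_s\eta$.

Lemma 2.3 applies to $x_k=\eta_k-v_k$ and $v_k$, and $\hat x=\hat\varphi-(1+s\hat\kappa)\hat v$. By (2.4) and (2.8),
$$\tfrac12\int_{-\pi}^\pi|1-z|^2\|\hat v\|^2\,d\omega\le\int_{-\pi}^\pi|\gamma|\,|1-z|^2\|\hat\varphi\|\,\|\hat v\|\,d\omega .$$
Since $|\gamma|\le5/\delta$ and $\delta\le|1-z|\le4$, the Cauchy–Schwarz inequality gives $\|v\|_{[\infty]}\le40\delta^{-2}\|\varphi\|_{[\infty]}$. Together with (2.7), this yields
$$\|\eta\|_{[\infty]}\le2\delta^{-4}\|\Phi_s\eta\|_{[\infty]}\qquad\text{whenever }\|\eta\|_{[\infty]}<\infty.\tag{2.9}$$

*Step 3: continuation.* Each $\Phi_s$ is a bijection of the space of all sequences, and the terms of $\eta$ and $\Phi_s\eta$ up to any index determine each other. Call $s$ good if $\|\eta\|_{[n]}\le2\delta^{-4}\|\Phi_s\eta\|_{[n]}$ for all $\eta$ and all finite $n$. Clearly $0$ is good.

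Let $s$ be good, and let $s'\in[0,1]$ satisfy $|s'-s|\le\delta^6/4$. By (2.7), $\|\eta\|_{[n]}\le4\delta^{-4}\|\Phi_{s'}\eta\|_{[n]}$ for all $n$. Thus $\Phi_{s'}^{-1}$ preserves finiteness of $\|\cdot\|_{[\infty]}$. Given $\eta$ and $n$, truncate $\Phi_{s'}\eta$ after the index $n$ and apply (2.9) to the preimage of the truncation. This shows that $s'$ is good. After finitely many such steps, $1$ is good. □

## 3 Algorithm and Its Convergence

We work under the following assumptions.

$(A_1)$ $F$ is $\beta$-strongly monotone and $L$-Lipschitz continuous, and $0<\lambda<2\beta/L^2$.

$(A_2)$ $S=\operatorname{prox}_g\circ(I-G)$, where $G$ is monotone and $2$-Lipschitz continuous, and $g$ is proper, lower semicontinuous and convex.

$(A_3)$ $\mathrm{Fix}(S)\ne\emptyset$.

Every nonexpansive $S$ satisfies $(A_2)$ with $g=0$ and $G=I-S$. An *evaluation* means one value of $G$ and at most one proximal step for a multiple of $g$. When $g=0$, it is one value of $S$. With $A=G+\partial g$, we have $\mathrm{Fix}(S)=A^{-1}(0)$ and
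$$\|x-Sx\|\le\|v\|\qquad\text{for }v\in Ax,\tag{3.1}$$
because $x=\operatorname{prox}_g(x-G(x)+v)$.

Fix $0<\varepsilon\le1/2$. Let $m$ be as in (1.3), and put $\Lambda=2^m$ and $h=1/(1200m^2)$. Note that $h\ge1/\Lambda$. A *grid* is a sequence
$$4=r_0>r_1>\dots>r_J=\varepsilon,\qquad r_{j-1}\ge2r_j .$$
In particular, $J\le m$. Put $\sigma_j=\Lambda^{-30(J-j+1)}$. The procedure $\mathcal P_j$ below returns a pair that is $(r_j,\sigma_j)$-accurate for its input.

**Procedure 3.1** (Multilevel inertial resolvent $\mathcal P_j(u)$)

*Step 1.* Put $r=r_j$ and $x_0=u$. For $k=1,\dots,60m(J+1)$, compute
$$x_k=\operatorname{prox}_{g/r}\big(u-G(x_{k-1})/r\big),\qquad v_k=G(x_k)-G(x_{k-1})+r(u-x_k).$$
If the last pair is $(r_j,\sigma_j)$-accurate for $u$, return it.

*Step 2.* Otherwise, put $r'=r_{j-1}$ and $b=r'-r$. Open one *run* for each pair
$$a\in\{0,\tfrac1m,\dots,1-\tfrac1m\},\qquad\mu\in\{2^{-i}r':i=0,\dots,m+1\}.$$
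For this run, put $p=1+a-1/m$, define $\delta>0$ by
$$(1-e^{-2\delta})^{-p}=1+\frac b{h\mu},\tag{3.2}$$
and take $\kappa_n$ from (2.6). For $k=0,1,\dots$, the $k$th step of the run is
$$\begin{cases}y_k=u-\sum_{i<k}\kappa_{k-i}(y_i-x_i),\\[2pt]u_k=u+\dfrac{b+\mu}{r'}(y_k-u),\\[4pt](x_k,v_k)=\mathcal P_{j-1}(u_k).\end{cases}\tag{3.3}$$

*Step 3.* Advance all runs in turn, one step at a time. Return the first pair that is $(r_j,\sigma_j)$-accurate for $u$.

Every pair produced satisfies $v_k\in Ax_k$, so only the inequality in (2.2) has to be tested. The first line of (3.3) is the inertial step. For $p=2$ it would reduce to a second-order momentum recursion, while for noninteger $p$ it has a long memory.

The *standard grid* is the geometric grid with $J=\lceil\sqrt{m/\log_2m}\,\rceil$. It depends only on $\varepsilon$. Write $\mathcal R_\varepsilon(u)$ for the point $x$ returned by $\mathcal P_J(u)$ on this grid.

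**Algorithm 3.2** (Multilevel inertial contraction algorithm)

*Initialization.* Choose $x^0\in\mathcal H$.

*Iterative steps.* For $k=1,2,\dots$, put $\varepsilon_k=2^{-k}$ and $z_0=x^{k-1}$. Compute
$$z_{i+1}=\mathcal R_{\varepsilon_k}\big(z_i-\lambda F(z_i)\big),\qquad0\le i<k^2,$$
and set $x^k=z_{k^2}$.

We first bound the cost of the procedure on an arbitrary grid.

**Proposition 3.3** *Assume $(A_2)$. Let $\Omega\supset W(G)$ be admissible, put $\rho_j=r_j+\mu_\Omega$, and let $j_0$ be any index with $r_{j_0}\ge2\operatorname{Lip}(G)$. For every $u$, the call $\mathcal P_J(u)$ stops after at most*
$$(Cm^6)^{J+1}\prod_{j=j_0+1}^J\Big(\frac{\rho_{j-1}}{\rho_j}\Big)^{\chi(\rho_j/m)}\tag{3.4}$$
*evaluations.*

*Proof* Consider a call $\mathcal P_j(u)$. Put $\bar x=R_ru$ and $D=\|u-\bar x\|$.

Suppose first that $r\ge2\operatorname{Lip}(G)$, as is always the case for $j=0$. Then Step 1 iterates a $\frac12$-contraction with fixed point $\bar x$. After $n=60m(J+1)$ steps,
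$$\|v_n+r(x_n-u)\|\le\tfrac32r\,2^{-n}D,\qquad\|x_n-u\|\ge D/2 .$$
The last pair is therefore $(r,3\sigma_0^2)$-accurate, and the call stops after $O(m^2)$ evaluations.

Now let $j>j_0$, and assume inductively that $\mathcal P_{j-1}$ stops on every input. We bound the number of calls to it. In every run, $1\le b/(h\mu)\le2\Lambda^2$ and $19/20\le p\le2$. Thus (3.2) gives
$$1\le\delta^{-1}\le2\Big(1+\frac b{h\mu}\Big)^{1/p}\le\Lambda^3.\tag{3.5}$$

*Step 1: a run with a valid sector succeeds.* Suppose that the parameters of a run satisfy
$$W(G)+r-\mu\subset\Sigma_{(1-a)\pi/2}.\tag{3.6}$$
Put $t=b+\mu\le2r'$ and $\sigma'=\sigma_{j-1}\le\Lambda^{-60}$. Lemma 2.4 applies to
$$A_0x=\frac{Ax+(r-\mu)(x-u)}t,\qquad B=I-(I+A_0)^{-1}.$$
Since $t+r-\mu=r'$, we have $(I+A_0)^{-1}y_k=R_{r'}u_k$. Hence
$$y_k-x_k=By_k-e_k,\qquad e_k:=x_k-R_{r'}u_k.$$

Put
$$\bar v=r(u-\bar x),\qquad\bar y=\bar x+\frac\mu t(u-\bar x),\qquad\bar u=u+\frac t{r'}(\bar y-u)=\bar x+\frac{\bar v}{r'}.$$
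Then $\bar v\in A\bar x$, $R_{r'}\bar u=\bar x$ and $B\bar y=\frac\mu t(u-\bar x)$. By (3.2), $\sum_n\kappa_n=b/\mu$, so $\bar y=u-\sum_n\kappa_nB\bar y$. For $\eta_k=y_k-\bar y$, the sequence $f$ of Lemma 2.4 is therefore
$$f_k=\Big(\sum_{n>k}\kappa_n\Big)B\bar y+\sum_{i<k}\kappa_{k-i}e_i.$$
By (2.7), $\sum_ke^{\delta k}\sum_{n>k}\kappa_n\le\delta^{-3}$. Since $\|B\bar y\|\le D$, we obtain
$$\|f\|_{[n]}\le\delta^{-3}D+\delta^{-2}\|e\|_{[n]}.$$

Nonexpansiveness of $I-R_{r'}$ gives $\|u_k-R_{r'}u_k\|\le2\|\eta_k\|+D$. By (2.3),
$$\|e_k\|\le\|x_k+v_k/r'-u_k\|\le4\sigma'(\|\eta_k\|+D).\tag{3.7}$$
Use Lemma 2.4 and the bound $(\sum_{k\le n}e^{2\delta k})^{1/2}\le2e^{\delta n}/\delta$. They give
$$\|\eta\|_{[n]}\le2\delta^{-7}D+8\sigma'\delta^{-6}\|\eta\|_{[n]}+16\sigma'\delta^{-7}e^{\delta n}D.$$
By (3.5), $8\sigma'\delta^{-6}\le1/2$. For
$$n=\lceil\delta^{-1}\ln(1/\sigma')\rceil\le Cm^2\delta^{-1},\tag{3.8}$$
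we conclude that
$$\|\eta_n\|\le e^{-\delta n}\|\eta\|_{[n]}\le36\delta^{-7}\sigma'D\le\Lambda^{22}\sigma'D.$$

Since $R_{r'}$ and $I-R_{r'}$ are nonexpansive, this estimate and (3.7) imply
$$\max\{\|x_n-\bar x\|,\ \|v_n-\bar v\|/r'\}\le\|x_n+v_n/r'-\bar u\|\le\Lambda^{23}\sigma'D .$$
As $r'\le\Lambda r$, it follows that
$$\|v_n+r(x_n-u)\|\le2\Lambda^{24}\sigma'rD,\qquad\|x_n-u\|\ge D/2.$$
Thus $(x_n,v_n)$ is $(r,\Lambda^{25}\sigma')$-accurate for $u$. It passes the test, because $\sigma_j=\Lambda^{30}\sigma'$.

*Step 2: choice of a run.* Let $\mu$ be the largest available value not exceeding $\rho_j/2$. It exists because $2^{-m-1}r'\le r/2$. Either $\mu=r'$ or $\mu>\rho_j/4$, and in both cases
$$1+b/\mu\le4\rho_{j-1}/\rho_j.$$

We have $W(G)+r-\mu\subset\Omega_0+s$, where $s=\rho_j-\mu\ge\rho_j/2$. Let $z\in\Omega_0$. If $|z|\ge\rho_j/m$, then $|\arg(z+s)|\le\alpha(\rho_j/m)$. Otherwise, $|\arg(z+s)|\le|z|/s\le2/m$.

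Let $a$ be the largest available value with $(1-a)\pi/2\ge\max\{\alpha(\rho_j/m),2/m\}$. Then (3.6) holds. Writing $\chi_j=\chi(\rho_j/m)$, we have $p\ge1/\chi_j-4/m$, and hence $1/p\le\chi_j+5/m$. By (3.5),
$$\delta^{-1}\le2\Big(\frac{4\rho_{j-1}}{h\rho_j}\Big)^{\chi_j+5/m}\le Cm^2\Big(\frac{\rho_{j-1}}{\rho_j}\Big)^{\chi_j},$$
since the quantity in the first parentheses is at most $4\Lambda^2$.

There are $m(m+2)$ runs. By (3.8), $\mathcal P_j$ calls $\mathcal P_{j-1}$ at most $Cm^6(\rho_{j-1}/\rho_j)^{\chi_j}$ times. All these bounds are independent of the input, so they also cover calls made by runs that violate (3.6). Induction from $j_0$ gives (3.4). □

**Theorem 3.4** *Assume $(A_2)$ and $(A_3)$. Let $\Omega\supset W(G)$ be admissible and $0<\varepsilon\le1/2$. For every $u\in\mathcal H$, the point $x=\mathcal R_\varepsilon(u)$ is computed with at most*
$$\Gamma(\Omega,\varepsilon)E(\varepsilon)\le36\big(N(\Omega,\varepsilon)+1\big)E(\varepsilon)$$
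*evaluations. It satisfies*
$$\|x-R_\varepsilon u\|\le\varepsilon\|u-R_\varepsilon u\|,\qquad\|x-Sx\|\le2\varepsilon\operatorname{dist}(u,\mathrm{Fix}(S)).\tag{3.9}$$

*Proof* The first inequality in (3.9) follows from (2.3). Since $I-R_\varepsilon$ is nonexpansive and vanishes on $\mathrm{Fix}(S)$, the returned pair satisfies
$$\|v\|\le\frac{1+\sigma_J}{1-\sigma_J}\,\varepsilon\|u-R_\varepsilon u\|\le2\varepsilon\operatorname{dist}(u,\mathrm{Fix}(S)).$$
Now (3.1) gives the second inequality. Both inequalities hold on any grid.

On the standard grid, the common ratio $\ell=r_{j-1}/r_j\le2^{m/J}$ and the factor $(Cm^6)^{J+1}$ are both at most $E(\varepsilon)$. Let $j_0$ be the largest index with $r_{j_0}\ge2\operatorname{Lip}(G)$. If $j_0=J$, we are done. Otherwise, Lemma 2.1(b) gives $r_{j_0}<4\ell(\mu_\Omega+d)$, so
$$\rho_{j_0}\le10\ell\max\{d,\rho_J\}.$$
For $\rho_j\le\rho\le\rho_{j-1}$, we have $\chi(\rho_j/m)\le\chi(\rho/(\ell m))$. The logarithm of the product in (3.4) is therefore at most
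$$\int_{\rho_J/(\ell m)}^{\rho_{j_0}/(\ell m)}\chi(\rho)\frac{d\rho}\rho\le\ln(\ell m)+\ln\Gamma(\Omega,\varepsilon).$$
Proposition 3.3 and Lemma 2.2 complete the proof. □

**Theorem 3.5** *Assume $(A_1)$–$(A_3)$. The sequence $\{x^k\}$ of Algorithm 3.2 converges strongly to the unique solution $x^*$ of $\mathrm{VIF}(F,S)$. For all $k\ge1$ and $y\in\mathrm{Fix}(S)$,*
$$\|x^k-Sx^k\|\le c\,\varepsilon_k,\qquad\langle F(x^k),x^k-y\rangle\le c\,\varepsilon_k\big(1+\|x^k-y\|\big),\tag{3.10}$$
*where $c$ depends only on $\beta$, $L$, $\lambda$, $\|x^0-x^*\|$ and $\|F(x^*)\|$. Computing $x^1,\dots,x^k$ takes at most $k^3$ values of $F$ and at most*
$$\Gamma(\Omega,\varepsilon_k)E(\varepsilon_k)\le36\big(N(\Omega,\varepsilon_k)+1\big)E(\varepsilon_k)$$
*evaluations, for every admissible $\Omega\supset W(G)$.*

*Proof* The set $\mathrm{Fix}(S)=A^{-1}(0)$ is closed and convex, so $x^*$ exists and is unique. The mapping $V=I-\lambda F$ is a contraction with constant $\theta=\sqrt{1-2\lambda\beta+\lambda^2L^2}$. Let $\bar x^k$ be the fixed point of $R_{\varepsilon_k}V$. These points lie on Browder's regularization path [6]:
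$$-\varepsilon_k\lambda F(\bar x^k)\in A\bar x^k.\tag{3.11}$$
Monotonicity of $A$ gives
$$\langle F(\bar x^k),\bar x^k-y\rangle\le0\qquad\text{for all }y\in\mathrm{Fix}(S).\tag{3.12}$$
Taking $y=x^*$, we get
$$\beta\|\bar x^k-x^*\|^2\le\langle F(x^*),x^*-\bar x^k\rangle.$$
In particular, $\|\bar x^k-x^*\|\le\|F(x^*)\|/\beta$. By (3.11) and maximal monotonicity, every weak cluster point of $\{\bar x^k\}$ lies in $\mathrm{Fix}(S)$. The right side of the last display thus has nonpositive upper limit, and $\bar x^k\to x^*$.

Below, $c_1$ and $c_2$ depend only on the quantities listed in the theorem. At stage $k$, (3.9) and nonexpansiveness of $I-R_{\varepsilon_k}$ give
$$\|z_{i+1}-\bar x^k\|\le\theta\|z_i-\bar x^k\|+\varepsilon_k\|(I-R_{\varepsilon_k})Vz_i\|\le(\theta+\varepsilon_k)\|z_i-\bar x^k\|+c_1\varepsilon_k.$$
Beyond an index depending only on $\theta$, we have $\theta+\varepsilon_k\le(1+\theta)/2$ and $((1+\theta)/2)^{k^2}\le\varepsilon_k$. Then
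$$\|x^k-\bar x^k\|\le\varepsilon_k\big(\|x^{k-1}-\bar x^k\|+c_2\big).$$
The finitely many earlier stages are controlled by the preceding inequality. Hence $\{x^k\}$ is bounded, $\|x^k-\bar x^k\|=O(\varepsilon_k)$, and $x^k\to x^*$.

The estimates (3.10) follow from (3.1), (3.11), (3.12) and the Lipschitz continuity of $S$ and $F$. The first $k$ stages make at most $k^3$ calls to the procedure, so Theorem 3.4 gives the count. □

**Remark 3.6** When $g=0$, the procedure need not know the inner product in which $S$ is nonexpansive. Suppose that $(A_2)$ holds for a Hilbert norm $\|\cdot\|'$ with $\|x\|\le\|x\|'\le\|x\|/\varepsilon$. Norms enter Procedure 3.1 only through (2.2), and changing the norm changes its tolerance by a factor of at most $\Lambda$. The proof of Proposition 3.3 has enough room for this, since $\Lambda^{26}\sigma_{j-1}\le\sigma_j/\Lambda$ and $3\sigma_0^2\le\sigma_j/\Lambda$. Theorem 3.4 therefore holds for the unchanged procedure, with $W(G)$ and (3.9) understood in $\|\cdot\|'$.

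## 4 A Lower Bound

A deterministic method chooses each query, and its output, as an arbitrary function of $x^0$ and the earlier answers. It may know $\Omega$ and $\varepsilon$.

**Theorem 4.1** *Let $\mathcal H$ be infinite-dimensional, let $\Omega$ be admissible, and let $0\le n<N(\Omega,\varepsilon)$. For every deterministic method that uses at most $n$ values of $G$, there is an affine mapping $G$ such that:*

(a) *its linear part is normal and $W(G)\subset\Omega$;*

(b) *it has a zero at distance $1$ from $x^0$;*

(c) *the output $x$ of the method satisfies $\|G(x)\|>\varepsilon$.*

*Proof* Take $x^0=0$. Let $\varepsilon'$ be the minimum of $\max_\Omega|zQ(z)|$ over polynomials with $\deg Q\le n$ and $Q(0)=1$. Then $\varepsilon'>\varepsilon$.

On the finite-dimensional space $\{zQ|_\Omega:\deg Q\le n\}$ with the maximum norm, the functional $zQ\mapsto Q(0)$ is well defined and has norm $1/\varepsilon'$. The dual unit ball is the convex hull of the unimodular multiples of point evaluations. Hence there are $z_1,\dots,z_s\in\Omega$ and $c_i\in\mathbb C$ such that
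$$Q(0)=\sum_ic_iz_iQ(z_i),\qquad\sum_i|c_i|\le1/\varepsilon'.$$
With $\pi_i=|c_i|/\sum_l|c_l|$, the Cauchy–Schwarz inequality gives
$$\sum_i\pi_i|z_iQ(z_i)|^2\ge\varepsilon'^2\qquad\text{if }\deg Q\le n,\ Q(0)=1.\tag{4.1}$$

Regard $\mathbb C^s$ as a real Hilbert space. Put
$$Z=\operatorname{diag}(z_i),\qquad\xi=(\sqrt{\pi_i})_i,\qquad G_0(x)=Z(x-\xi).$$
Let $\mathcal K_k$ be the real span of $Z\xi,\dots,Z^k\xi$, with $\mathcal K_0=\{0\}$. Then $G_0(\mathcal K_k)\subset\mathcal K_{k+1}$, and $\|G_0\|\ge\varepsilon'$ on $\mathcal K_n$ by (4.1).

For a real linear isometry $U:\mathbb C^s\to\mathcal H$, define
$$G(x)=UG_0(U^*x)+\mu_\Omega(x-UU^*x).$$
Its linear part is normal with spectrum in $\Omega$, and $G(U\xi)=0$. This gives (a) and (b).

We construct $U$ while running the method. We may assume that it makes exactly $n$ queries $x_0,\dots,x_{n-1}$, and we call its output $x_n$. Suppose that $U$ is defined on $\mathcal K_k$ when the method produces $x_k$. From then on, require $U(\mathcal K_k^\perp)$ to be orthogonal to $x_0,\dots,x_k$. This is possible because $\mathcal H$ is infinite-dimensional, and it determines $U^*x_k\in\mathcal K_k$.

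If $k<n$, extend $U$ to $\mathcal K_{k+1}$ subject to this requirement. This determines the answer $G(x_k)$. If $k=n$, extend $U$ to the whole space. Then $\|G(x_n)\|\ge\|G_0(U^*x_n)\|\ge\varepsilon'>\varepsilon$. □

**Corollary 4.2** *Let $\mathcal H$ be infinite-dimensional. Then (1.2) holds for every admissible $\Omega\subset\{|z-1|\le1\}$ and every $0<\varepsilon\le1/2$.*

*Proof* For such $\Omega$, the mapping $S=I-G$ from Theorem 4.1 is nonexpansive, by normality. This proves the lower bound. For the upper bound, compute $\mathcal R_{\varepsilon/2}(x^0)$. Apply Theorem 3.4, the inequality $\Gamma(\Omega,\varepsilon/2)\le2\Gamma(\Omega,\varepsilon)$, and Lemma 2.2. □

## 5 Application to Convex and Nearly Potential Problems

Consider first the problem treated in [1],
$$\min_{x\in\mathcal H}\{f(x)+g(x)\},$$
where $f$ is convex with an $\mathcal L$-Lipschitz gradient, $g$ is proper, lower semicontinuous and convex, and a minimizer exists. Apply Algorithm 3.2 to $G=\nabla f/\mathcal L$ and $g/\mathcal L$. By Lemma 2.1, $W(G)\subset[0,1]$, and $\Gamma([0,1],\varepsilon)=\varepsilon^{-1/2}$.

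Under $(A_1)$, the iterates therefore converge strongly to the minimizer selected by $F$, and they reach the accuracy (3.10) with $\varepsilon_k^{-1/2-o(1)}$ evaluations. The mapping $F$ need not be a gradient. For an arbitrary nonexpansive $S$ with a fixed point, the same algorithm needs at most $\varepsilon_k^{-1-o(1)}$ evaluations, because $\chi\le1$.

Now consider the mixed variational inequality $0\in G(x)+\partial g(x)$ without a potential. For $\mu,\eta\in[0,1/2]$, let $\Omega=\mu+\Omega_0$, where $\Omega_0$ is the rectangle or the ellipse
$$\{s+it:0\le s\le1,\ |t|\le\eta\},\qquad\{s+it:0\le s\le1,\ t^2\le\eta s(1-s)\}.\tag{5.1}$$
For smooth $G$, the rectangle expresses that the symmetric part of $G'(x)$ lies between $\mu I$ and $(1+\mu)I$ and that its skew part has norm at most $\eta$. The ellipse is the numerical range version of the spectral assumption used for local acceleration in [2]. For these sets, a grid chosen from $\eta$ reduces the overhead to a power of a logarithm.

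**Theorem 5.1** *Let $\Omega$ be one of these sets, let $0<\varepsilon\le1/2$, and put*
$$K=\frac1{\sqrt{\mu+\varepsilon}}+\frac{\sqrt\eta}{\mu+\varepsilon}.$$

(a) *Assume $(A_2)$, $(A_3)$ and $W(G)\subset\Omega$. On a grid depending only on $\eta$ and $\varepsilon$, Procedure 3.1 achieves (3.9) from every input with at most $m^CK$ evaluations.*

(b) *$N(\Omega,\varepsilon)+1\ge K/C$. Thus, in infinite dimensions, the bound in (a) is optimal up to a power of $m$ among deterministic methods that access $G$ through its values.*

*Proof* (a) Every $z\in\Omega_0$ with $|z|\ge\eta$ satisfies $(\operatorname{Im}z)^2\le2\eta|z|$. Hence $\chi(\rho)\le1/2+C/m$ whenever $\rho\ge\eta m^2/2$. We apply Proposition 3.3 with $j_0=0$. The term $C/m$ costs only a constant factor, since every ratio in (3.4) is at most $2^m$.

If $\eta m^3\le2\varepsilon$, take $J=1$. The product in (3.4) is at most $C(\mu+\varepsilon)^{-1/2}$.

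If $\eta m^3\ge2$, again take $J=1$. The product is at most $C/(\mu+\varepsilon)\le Cm^{3/2}K$.

Otherwise, take $J=2$ and $r_1=\eta m^3$. The product is at most
$$C\Big(\frac{\rho_0}{\rho_1}\Big)^{1/2}\frac{\rho_1}{\rho_2}\le C\,\frac{\sqrt{\mu+\eta m^3}}{\mu+\varepsilon}\le Cm^{3/2}K.$$

(b) Since $d\ge1$ and $\chi\ge1/2$, we have $\Gamma\ge(\mu+\varepsilon)^{-1/2}$. This gives $\Gamma\ge K/2$ when $\eta\le\mu+\varepsilon$.

Suppose that $\eta>\mu+\varepsilon$. Both sets in (5.1) contain the disc $|z-\eta/2|\le\eta/2$. For $\rho\le\eta$, it follows that $\alpha(\rho)\ge\arccos(\rho/\eta)$ and $\chi(\rho)\ge1-\rho/\eta$. Splitting the integral in (2.1) at $\eta$ gives
$$\Gamma\ge e^{-1}\frac{\sqrt\eta}{\mu+\varepsilon}\ge\frac K{2e}.$$
Lemma 2.2 and Theorem 4.1 finish the proof. The mappings constructed in that theorem are $2$-Lipschitz, since $|z|\le2$ on $\Omega$. □

For example, when $\mu=0$ and $\eta=\sqrt\varepsilon\le1/2$, the optimal number of evaluations is $\varepsilon^{-3/4}$ up to logarithmic factors. It is attained without any decomposition of $G$ into a gradient and a remainder.
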